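\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Well-Posed Nonnegative Matrix Factorization \\ Through Overparametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\renewcommand{\labelitemi}{$\diamond$}
\maketitle

\begin{abstract}
Nonnegative matrix factorization (NMF) is ill posed, and the known remedies either assume that the data are identifiable or only reduce the number of solutions. We ask how many factors are needed to obtain a unique solution that depends continuously on the data. Without further information, the answer is exactly $\min(m,n)$, already for $m$-by-$n$ matrices of nonnegative rank three and a constant error. Our main result is that this obstruction comes from the choice of a basis rather than from nonnegativity. Once a basis of the column space is given, matrices of nonnegative rank $r$ admit a well-posed NMF of accuracy $\epsilon$ with $\mathrm{poly}(r,\log(1/\epsilon))$ factors. For normalized inputs, the factors are Lipschitz with constant $\mathrm{poly}(r/\epsilon)$. Neither bound depends on $m$ or $n$, and no identifiability assumption is made. We also show that $\Omega(r^2)$ factors are necessary, and that $\exp(\Omega(r^{1/3}))$ are necessary if the features must lie in the column space of the data.
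\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) approximates an $m$-by-$n$ data matrix $M$ by a sum of $r$ nonnegative rank-one terms $U_{:l}V_{l:}$, usually by solving
\begin{equation}\label{nmf}
\min_{U\in\R^{m\times r}_+,\ V\in\R^{r\times n}_+}\ \|M-UV\|_F^2 .
\end{equation}
The smallest $r$ for which the error vanishes is the nonnegative rank $\rank_+(M)$. In applications, the individual terms are interpreted as topics, materials or parts of images. One would therefore like them to be determined by $M$, and to change little when $M$ does. Problem~\eqref{nmf} has neither property.

Gillis \cite{G12} proposed to approach well-posedness by preprocessing $M$. His preprocessing is optimal for separable matrices and, under a nondegeneracy assumption, leaves at most $m+n$ exact factorizations in rank three. He also gave a symmetric example in which no reasonable formulation can single out one solution \cite[Section~4.3, Fact~1]{G12}. That example concerns factorizations with exactly $r$ terms. In this paper we allow $k\geq r$ terms, and study how large $k$ must be for NMF to become well posed.

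\subsection{Well-Posed NMF Models}

Throughout, $\|X\|$ is the largest absolute value of an entry of the matrix or vector $X$, $\col(X)$ is the column space of $X$, and $\one$ is the vector of all ones. Lipschitz constants refer to the norm $\|\cdot\|$.

\begin{definition}[Model]\label{model}
Let $\cM$ be a set of $m$-by-$n$ matrices. A model on $\cM$ with $k$ factors and accuracy $\epsilon$ assigns to each $M\in\cM$ a nonempty set of solutions, with the following properties.
\begin{enumerate}
\item[(i)] A solution is a list $(R_1,\dots,R_k)$ of nonnegative matrices of rank at most one, called its terms, such that $\|M-\sum_l R_l\|\leq\epsilon$.
\item[(ii)] If $M_j\to M$ in $\cM$, then any limit of solutions for $M_j$ is a solution for $M$.
\end{enumerate}
Lists that differ only in their order count as one solution. The model is well posed if every $M\in\cM$ has exactly one solution.
\end{definition}

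Working with terms removes the scaling ambiguity. Property (ii) holds for the minimizers of any continuous objective over a fixed compact set, so it covers continuous penalties on sparsity, volume or orthogonality. It also holds for the factorizations of $M=\mathcal{P}(M)W(M)$ that come from exact NMFs of a preprocessed matrix $\mathcal{P}(M)$, provided that $\mathcal{P}$ and $W\geq0$ are continuous.

The terms are bounded by $\|M\|+\epsilon$. Hence, in a well-posed model, every continuous symmetric function of the terms is a continuous function of $M$. Conversely, continuous nonnegative maps $U(M)$ and $V(M)$ with $\|M-UV\|\leq\epsilon$ define a well-posed model.

\subsection{Uniqueness and Stability of NMF}

Earlier work falls into three groups.
\begin{itemize}
\item \textbf{Assumptions on the data}. Uniqueness or recovery guarantees are available under separability \cite{DS03,AGKM12} and under the sufficiently scattered condition \cite{HSS14,FHS18,VG26}. A unique factorization is stable under small noise \cite{LC08}, and quantitative bounds are known for separable and for strongly scattered data \cite{AGKM12,BGS25}. These results recover the true $r$ terms, but do not apply to data that are not identifiable.

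\item \textbf{Structure of the solution set}. For a single matrix, this set has been studied with topology \cite{MSS03} and with rigidity theory \cite{KK21}, and it can be as complicated as a bounded algebraic set \cite{S16}. We study instead whether a solution can be chosen coherently as the matrix varies.

\item \textbf{Topological obstructions elsewhere}. Arguments in the spirit of our lower bounds limit replicable learning \cite{CMY23} and continuous canonicalization \cite{DLS24}.
\end{itemize}
We know of no earlier bound, free of identifiability assumptions, that improves on the trivial well-posed models $M=MI$ and $M=IM$ when $r\geq3$.

\subsection{Outline of the Paper}

In Section~\ref{nobasis}, we prove that the trivial models are optimal in general: a well-posed model needs $\min(m,n)$ factors, even for $r=3$ (Theorem~\ref{nogo}).

In Section~\ref{tools}, we develop tools for selecting a few near-optimal solutions in a Lipschitz way.

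In Section~\ref{main}, we prove the main results. We assume that the data are given as an unconstrained product $AB$ with inner dimension $g$, and set $d=r+g$. We construct a Lipschitz NMF with $\mathrm{poly}(d/\epsilon)$ factors that is nearly optimal in the least squares sense for all data (Theorem~\ref{ls}). For data of nonnegative rank $r$, we reach entrywise accuracy $\epsilon$ with $\mathrm{poly}(d,\log(1/\epsilon))$ factors (Theorem~\ref{exact}). This gives a continuous preprocessing after which the NMF is unique (Corollary~\ref{prep}).

In Section~\ref{limits}, we show that, even for $g=r$, one needs $\Omega(r^2)$ factors (Theorem~\ref{quad}), and $\exp(\Omega(r^{1/3}))$ factors if the features stay in $\col(M)$ (Theorem~\ref{span}).

\section{Non-Uniqueness, Topology and the Choice of a Basis}\label{nobasis}

We use complex numbers to describe matrices of nonnegative rank three. Let $\omega_3=e^{2\pi i/3}$. For $u,u'\in\C$ of modulus at most one,
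\begin{equation}\label{three}
\frac{2+\re(u\overline{u'})}{3}
=\frac29\sum_{s=0}^2\big(1+\re(\omega_3^s u)\big)\big(1+\re(\omega_3^s u')\big),
\end{equation}
and every factor on the right is nonnegative. We will also use that, if $R=xy^T$ with $x,y\geq0$ and $\|\phi\|\leq1$, then
\begin{equation}\label{rone}
|\phi^*R\phi|\ \leq\ |\phi^*x|\; y^T\one\ =\ |\phi^*R\one|.
\end{equation}

\begin{lemma}\label{bu}
Let $\Sigma$ be the unit sphere of a norm on $\C^N$, and let $F\subseteq\Sigma$ be closed. Suppose that $D(\phi)=\{\omega\in\C : |\omega|=1,\ \omega\phi\in F\}$ is nonempty for every $\phi\in\Sigma$. Then some $D(\phi)$ has at least $N$ elements.
\end{lemma}
\begin{proof}
We may assume $N\geq2$. For $j\geq1$, let $f_j(\phi)=\max(0,1-j\dist(\phi,F))$ and
\[
c_{j,s}(\phi)=\int_{|\omega|=1}\omega^{-s}f_j(\omega\phi)\,d\omega,\qquad 1\leq s\leq N-1,
\]
where $d\omega$ is the uniform measure. Then $c_{j,s}(\omega\phi)=\omega^sc_{j,s}(\phi)$.

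Dold's theorem \cite{D83} states that, if a nontrivial finite group acts freely on two spheres, there is no equivariant map from the sphere of larger dimension to the other. Apply it to the $p$th roots of unity, for a prime $p\geq N$. It follows that $c_{j,1},\dots,c_{j,N-1}$ have a common zero $\phi_j$, since otherwise we could normalize them to obtain such a map.

Let $\mu_j$ be the probability measure on the circle with density proportional to $f_j(\omega\phi_j)$. Along a subsequence, $\phi_j\to\phi$ and $\mu_j\to\mu$ weakly. The measure $\mu$ is supported on $D(\phi)$, and $\int\omega^s\,d\mu=0$ for $1\leq s\leq N-1$. If $|D(\phi)|<N$, then the integral of $\prod_{\zeta\in D(\phi)}(\omega-\zeta)$ equals the constant term of this polynomial, which is nonzero. But the polynomial vanishes on the support of $\mu$, a contradiction.
\end{proof}

\begin{theorem}\label{nogo}
Let $\cM$ be the set of $m$-by-$n$ matrices with entries in $[\frac13,1]$ and nonnegative rank at most three. Any model on $\cM$ with $k$ factors and accuracy $\epsilon<\frac16$ has at least $\min(m,n)/k$ solutions for some $M$. In particular, a well-posed model exists if and only if $k\geq\min(m,n)$.
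\end{theorem}
\begin{proof}
Let $N=\min(m,n)$ and $\Sigma=\{\phi\in\C^N:\|\phi\|_1=1\}$. Vectors are padded with zeros when needed. Choose $0<\tau<1/N$ such that $\theta=\frac1k\big(\frac16(1-N\tau)^2-\epsilon\big)>0$, and define
\[
u_i=\frac{\phi_i}{\max(|\phi_i|,\tau)},\qquad
M(\phi)_{ij}=\frac{2+\re(u_i\overline{u_j})}{3}.
\]
By \eqref{three}, $M(\phi)\in\cM$. Moreover, $M(\phi)$ is continuous, and $M(\omega\phi)=M(\phi)$ when $|\omega|=1$. Since $\phi^*u\geq1-N\tau$,
\[
\phi^*M(\phi)\phi=\tfrac23|\one^T\phi|^2+\tfrac16|\phi^*u|^2+\tfrac16|u^T\phi|^2\ \geq\ \tfrac16(1-N\tau)^2 .
\]
We have $|\phi^*X\phi|\leq\|X\|$ for all $X$. Hence, by \eqref{rone}, every solution for $M(\phi)$ has a term $R$ with $|\phi^*R\one|\geq\theta$.

Let $F$ be the set of $\phi$ for which some solution for $M(\phi)$ has a term $R$ with $\phi^*R\one\in[\theta,\infty)$. It is closed, by Definition~\ref{model}(ii) and the boundedness of the terms. As $(\omega\phi)^*R\one=\bar\omega\,\phi^*R\one$, each set $D(\phi)$ is nonempty, and each term accounts for at most one of its elements. By Lemma~\ref{bu}, the solutions for some $M(\phi)$ contain at least $N$ distinct terms in total. The trivial models give the converse.
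\end{proof}

For $k=3$ and $m=n$, the lower bound has the same order as the upper bound $m+n$ of \cite{G12}. No continuous preprocessing can leave only $o(n)$ solutions for all matrices in $\cM$.

\begin{remark}[Frobenius norm]
Let $m=n$. By Kashin's theorem \cite{K77}, there are an absolute constant $c_0>0$ and a subspace $E\subseteq\R^n$ of dimension $\lfloor n/2\rfloor$ on which $\|x\|_1\geq c_0\sqrt n\|x\|_2$. For $\phi\in E+iE$ with $\|\phi\|_1=1$, this gives $|\phi^*X\phi|\leq2\|X\|_F/(c_0^2n)$. Since $\|M\|_F\leq n$, the same proof shows that a well-posed model with $\|M-\sum_lR_l\|_F\leq\frac{c_0^2}{13}\|M\|_F$ needs $k\geq\lfloor n/2\rfloor$.
\end{remark}

The proof makes little use of nonnegativity. It rests on the impossibility of choosing a few directions continuously in a plane that moves through $\R^m$. The proper question about NMF is therefore what happens once a basis has been chosen. The usual difficulty remains in that setting: a matrix can have many distant factorizations, and a small change in the data can destroy any given one of them.

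\section{Selecting a Few Near-Optimal Solutions}\label{tools}

In this section, we prove three lemmas that do not refer to NMF models. Taking all near-optimal solutions of a problem, with suitable weights, is a continuous rule, but it can involve too many solutions. The first lemma shows that one fixed perturbation of the costs leaves only a few, for all instances at once. The probability estimate in its proof is known from clustering by exponential shifts \cite{MPVX15}.

\begin{lemma}[Isolation]\label{iso}
Let $\cY$ be a finite set, and let $\mathcal{F}\subseteq\R^{\cY}$ be a set of cost vectors covered by $K$ balls of radius $\tau$ in the norm $\|\cdot\|$. Let $\ell=\lceil e^3\log(3K)\rceil$. There are $(2/\tau)$-Lipschitz functions $\lambda_y:\mathcal{F}\to[0,1]$, $y\in\cY$, such that, for every $f\in\mathcal{F}$,
\begin{enumerate}
\item[(i)] $\max_y\lambda_y(f)=1$, and at most $\ell$ of the $\lambda_y(f)$ are nonzero;
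\item[(ii)] $\lambda_y(f)>0$ implies $f_y\leq\min_{y'}f_{y'}+\tau\big(1+\log(3|\cY|)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xi_y$ be independent exponential random variables of mean one, and define the scores $s_y(f)=\xi_y-f_y/\tau$. For a fixed $f$, we claim that more than $\ell$ scores lie within 3 of the maximum with probability at most $(1-e^{-3})^\ell$.

We may assume $|\cY|>\ell$. Condition on the set of indices of the $\ell$ largest scores, and on the values of all the other scores, whose maximum we denote by $t$. The $\ell$ largest scores are then independent, each conditioned to exceed $t$. By the lack of memory of the exponential distribution, each exceeds $t+3$ with probability at least $e^{-3}$. The event in the claim requires that none does, and the claim follows.

Since $K(1-e^{-3})^\ell\leq\frac13$ and $\Pr[\max_y\xi_y>\log(3|\cY|)]\leq\frac13$, we can fix $\xi$ so that $0\leq\xi_y\leq\log(3|\cY|)$ for all $y$, and so that at most $\ell$ scores lie within 3 of the maximum at the center of each ball. Set
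\[
\lambda_y(f)=\max\Big(0,\ 1+s_y(f)-\max_{y'}s_{y'}(f)\Big).
\]
Moving from $f$ to the center of its ball changes each score by at most one. A score within 1 of the maximum at $f$ is thus within 3 of the maximum at the center, which gives (i). For (ii), use $\max_{y'}s_{y'}(f)\geq-\min_{y'}f_{y'}/\tau$.
\end{proof}

The set of selected solutions changes with the instance. The second lemma stores them in a fixed number of slots, by the standard device of barycentric subdivision.

\begin{lemma}[Gluing]\label{glue}
On a metric space, let $\lambda_y\in[0,1]$, $U_y\in[0,1]^{m\times p}$ and $V_y\in[0,1]^{p\times n}$, $y\in\cY$, be $L$-Lipschitz functions, with the $\lambda_y$ satisfying Lemma~\ref{iso}(i). There are $8\ell L$-Lipschitz functions $U\in[0,1]^{m\times\ell p}$ and $V\in[0,1]^{\ell p\times n}$ such that, at every point, $UV$ is a convex combination of the products $U_yV_y$ with $\lambda_y>0$.
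\end{lemma}
\begin{proof}
For each nonempty $\sigma\subseteq\cY$, fix $y(\sigma)\in\sigma$ and let
\[
\mu_\sigma=\max\Big(0,\ \min_{y\in\sigma}\lambda_y-\max_{y\notin\sigma}\lambda_y\Big),
\]
where an empty maximum is zero. For each $l$, at most one set of size $l$ has $\mu_\sigma>0$, and then $\mu_\sigma$ is the gap between the $l$th and the $(l+1)$th largest weights. These gaps vanish for $l>\ell$ and sum to one. Hence $\nu=(\sum_\sigma\mu_\sigma^2)^{1/2}$ is at least $\ell^{-1/2}$, and it is $2\sqrt\ell L$-Lipschitz. For $1\leq l\leq\ell$, let the $l$th blocks of $U$ and $V$ be
\[
\frac1\nu\sum_{|\sigma|=l}\mu_\sigma U_{y(\sigma)}
\qquad\text{and}\qquad
\frac1\nu\sum_{|\sigma|=l}\mu_\sigma V_{y(\sigma)} .
\]
Their entries lie in $[0,1]$, and $UV=\sum_\sigma(\mu_\sigma/\nu)^2U_{y(\sigma)}V_{y(\sigma)}$. Each summand $\mu_\sigma U_{y(\sigma)}$ is $3L$-Lipschitz, and at most two summands per block are involved when two points are compared. The Lipschitz constant of $U$, and likewise of $V$, is thus at most $6L\sqrt\ell+2L\ell\leq8\ell L$.
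\end{proof}

The third lemma combines solutions that are each wrong on some rows and columns into one that is right on all of them. Let $\cZ$ be a finite set with $|\cZ|\geq2$, divided into \emph{row types} and \emph{column types}. Let $\cT$ be a set of \emph{candidates}, each of which \emph{accepts} some types and rejects the others. A \emph{committee} is a finite tuple $y$ of candidates, and $\cZ_y$ denotes the set of types accepted by at least $7/8$ of its members.

The proof combines Valiant's amplification \cite{V84} with the game of Karchmer and Wigderson \cite{KW90}. The passage from such protocols to nonnegative factorizations goes back to \cite{Y91}; see also \cite{H12}.

\begin{lemma}[Agreement]\label{agree}
There is an integer $p\leq4\log_2^2|\cZ|$ such that, for every committee $y$, there are candidates $T_1,\dots,T_p$ and vectors $e(z)\in\{0,1\}^p$, $z\in\cZ_y$, with the following properties.
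\begin{enumerate}
\item[(i)] If $e_c(z)=1$, then $T_c$ accepts $z$.
\item[(ii)] $e(a)^Te(b)=1$ for every row type $a\in\cZ_y$ and every column type $b\in\cZ_y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $t\geq0$ be the least integer with $2^t\geq\log_2|\cZ|$. Label the $p=4^t$ leaves of a complete binary tree of depth $2t$ with independent random members of $y$. A row player and a column player walk from the root to a leaf, taking turns to choose a child. We say that a type $z$ wins at a node if the corresponding player can force the walk from that node to end at a leaf that accepts $z$.

Let $z\in\cZ_y$, and let $x_s$ be the probability that $z$ does not win at a given node of height $2s$. Then $x_0\leq\frac18$. The failure probability is squared at the player's own nodes, and at most doubled at the opponent's. Thus $x_{s+1}\leq4x_s^2$, and $4x_t\leq2^{-2^t}\leq1/|\cZ|$. Hence there is a labelling for which every $z\in\cZ_y$ wins at the root.

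Fix a winning strategy for each $z$, and let $e(z)$ indicate the leaves consistent with it. This gives (i). Exactly one leaf is consistent with a given strategy for each of the two players, which gives (ii).
\end{proof}

\section{Well-Posed NMF with Polynomially Many Factors}\label{main}

In this section, the input is a pair
\[
(A,B)\in[-1,1]^{m\times g}\times[-1,1]^{g\times n}
\]
representing the data matrix $AB$. The bound on the entries is removed in Section~\ref{uniq}. We fix $r\geq1$ and $0<\epsilon\leq\frac12$, and write $d=r+g$ and $\Lambda=\log(d/\epsilon)$. All implied constants are absolute.

Let $\delta=1/\lceil16d^3/\epsilon\rceil$ and $\Gamma=\delta\mathbb{Z}\cap[-1,1]$. The row types and the column types are two disjoint copies of the grid $\Gamma^g$. For $z\in\Gamma^g$ and $x\in[-1,1]^g$, let
\[
\chi_z(x)=\prod_{c=1}^g\max\big(0,\ 1-|x_c-z_c|/\delta\big).
\]
These weights form a probability distribution on $\Gamma^g$ with mean $x$, supported within distance $\delta$ of $x$. They satisfy $\sum_z|\chi_z(x)-\chi_z(x')|\leq2g\|x-x'\|/\delta$.

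Two tables $u,v:\Gamma^g\to[0,1]^p$ define the \emph{interpolated factors}
\begin{equation}\label{interp}
U_{i:}=\sum_a\chi_a(A_{i:})\,u(a)^T,\qquad V_{:j}=\sum_b\chi_b(B_{:j})\,v(b).
\end{equation}
These are $(2g/\delta)$-Lipschitz, and, by bilinearity,
\begin{equation}\label{resid}
(AB-UV)_{ij}=\sum_{a,b}\chi_a(A_{i:})\chi_b(B_{:j})\big(a^Tb-u(a)^Tv(b)\big).
\end{equation}

\subsection{Least Squares Factorization of Arbitrary Data}

We first compete with the optimum of \eqref{nmf} over bounded factors,
\[
\mathrm{opt}(A,B)=\min\Big\{\tfrac1{mn}\|AB-U_0V_0\|_F^2\ :\ U_0\in[0,1]^{m\times r},\ V_0\in[0,1]^{r\times n}\Big\}.
\]

\begin{theorem}\label{ls}
There are $k=O(d^{12}\epsilon^{-2}\Lambda^4)$ and a $(d/\epsilon)^{O(1)}$-Lipschitz map $(A,B)\mapsto(U,V)\in[0,1]^{m\times k}\times[0,1]^{k\times n}$ such that, for every input,
\[
\tfrac1{mn}\|AB-UV\|_F^2\ \leq\ \mathrm{opt}(A,B)+\epsilon .
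\]
\end{theorem}
\begin{proof}
Let $\cY$ be the set of pairs $y=(S,S')$ of $d$-by-$d$ matrices with entries in $\Gamma$, so that $\log|\cY|=O(d^2\Lambda)$. Let $u_y(a)$ be a minimizer of $(a,u)^TS'(a,u)$ over $u\in[0,1]^r$, chosen as a function of $S'$ and $a$. Similarly, let $v_y(b)$ minimize $(b,-v)^TS(b,-v)$ over $v\in[0,1]^r$. Let $U_y,V_y$ be the interpolated factors.

The input defines two distributions on the grid, $P(a)=\frac1m\sum_i\chi_a(A_{i:})$ and $Q(b)=\frac1n\sum_j\chi_b(B_{:j})$. Define the costs
\[
f_y=\sum_{a,b}P(a)Q(b)\big(a^Tb-u_y(a)^Tv_y(b)\big)^2 .
\]
By \eqref{resid} and convexity, $\frac1{mn}\|AB-U_yV_y\|_F^2\leq f_y$.

We claim that $\min_yf_y\leq\mathrm{opt}(A,B)+\epsilon/2$. Let $(U_0,V_0)$ be optimal. Draw $i$ uniformly, then draw $a$ with probability $\chi_a(A_{i:})$, and put $x=(a,(U_0)_{i:})$. Independently and in the same way, draw $x'=(b,-(V_0)_{:j})$. Replacing $A_{i:}B_{:j}$ with $a^Tb$ changes a residual by at most $2g\delta$, and all residuals are bounded by $d$. Hence
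\[
\mathbb{E}(x^Tx')^2\leq\mathrm{opt}(A,B)+4d^2\delta .
\]
The left side equals $\mathbb{E}\,x^T\Sigma'x$, where $\Sigma'=\mathbb{E}\,x'x'^T$. Round $\Sigma'$ to a matrix $S'$ with entries in $\Gamma$. This changes the quadratic form by at most $d^2\delta$ on $[-1,1]^d$. Therefore, replacing $(U_0)_{i:}$ with the minimizer for $S'$ and $a$ increases the expectation by at most $2d^2\delta$. Next, round the second moment matrix of the new vector $x$ to obtain $S$, and replace $(V_0)_{:j}$ in the same way. For $y=(S,S')$, we get $f_y\leq\mathrm{opt}(A,B)+8d^2\delta$, which proves the claim.

Let $\tau=\epsilon/(2+2\log(3|\cY|))$. By Hoeffding's inequality and a union bound over $\cY$, we can replace $P$ with the empirical distribution of $s=O(d^4\tau^{-2}\log|\cY|)$ types, while changing every $f_y$ by at most $\tau/2$. We can then do the same for $Q$. The cost vectors of all inputs are thus covered by $K=|\Gamma|^{2gs}$ balls of radius $\tau$, where $\log K=O(d^{11}\epsilon^{-2}\Lambda^4)$.

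Apply Lemmas~\ref{iso} and \ref{glue}. Every selected $y$ has $f_y\leq\mathrm{opt}(A,B)+\epsilon$, and the squared error is convex, so the error bound holds with $k=\ell r$. The costs are $(4gd^2/\delta)$-Lipschitz in the input, which gives the Lipschitz bound.
\end{proof}

\subsection{Near-Exact Factorization}

We now control every entry, with a number of factors that is polylogarithmic in $1/\epsilon$. Lemma~\ref{iso} cannot be applied directly to the largest residual, because a maximum over the rows is not approximated by sampling. Instead, we select committees whose members may all be wrong somewhere, and let Lemma~\ref{agree} correct them.

\begin{theorem}\label{exact}
Let $\eta\geq0$. Consider the inputs for which there exist $U_0\in[0,1]^{m\times r}$ and $V_0\in[0,1]^{r\times n}$ with $\|AB-U_0V_0\|\leq\eta$. There are $k=O(d^{12}\Lambda^8)$ and a $(d/\epsilon)^{O(1)}$-Lipschitz map $(A,B)\mapsto(U,V)\in[0,1]^{m\times k}\times[0,1]^{k\times n}$ on these inputs such that
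\[
\|AB-UV\|\ \leq\ d^2\eta+\epsilon .
\]
\end{theorem}
\begin{proof}
\textbf{Step 1: Candidates.} We discretize by a maximum-volume argument, as in \cite{R13}. Let $\eta'=\eta+4d\delta$. A candidate is a pair $T=(Y,Y')$ of $d$-by-$d$ matrices with entries in $\Gamma$ and $\|Y^TY'\|\leq\eta'$. It accepts the row type $a$ if $(a,u)\in Y[-1,1]^d$ for some $u\in[0,1]^r$. It accepts the column type $b$ if $(b,-v)\in Y'[-1,1]^d$ for some $v\in[0,1]^r$. Fix such vectors $u_T(a)$ and $v_T(b)$. If $T$ accepts both $a$ and $b$, then
\begin{equation}\label{sound}
|a^Tb-u_T(a)^Tv_T(b)|\ \leq\ d^2\eta'\ \leq\ d^2\eta+\epsilon .
\end{equation}
Put $\alpha=\log(3|\cZ|)=O(d\Lambda)$ and $\beta=\log(3|\cT|)=O(d^2\Lambda)$.

For a row type $z$, let $t$ be its distance to the nearest row of $A$, and let $w(z)=\min(1,\max(0,2-t/\delta))$. Define $w$ on the column types in the same way, using the columns of $B$. Every type with a nonzero weight in \eqref{resid} has $w(z)=1$.

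We claim that some candidate accepts all the types with $w(z)>0$. For each such row type $a$, choose $i$ with $A_{i:}$ within $2\delta$ of $a$, and round $(U_0)_{i:}$ to a vector $u\in(\Gamma\cap[0,1])^r$. Treat the column types in the same way. The resulting vectors $(a,u)$ and $(b,-v)$ have inner products of absolute value at most $\eta+4g\delta+2r\delta\leq\eta'$. Among the vectors $(a,u)$, choose a basis of their span with maximum volume, and pad it with zero columns to form $Y$. By Cramer's rule, every $(a,u)$ lies in $Y[-1,1]^d$. Constructing $Y'$ likewise proves the claim.

\medskip\noindent
\textbf{Step 2: A Lipschitz distribution on the candidates.} We use exponential weights, as in \cite{MT07}. Let $h(T)$ be the largest value of $w$ on a type rejected by $T$, or zero if there is none. Let $\pi$ be the distribution on $\cT$ proportional to $e^{-\gamma h(T)}$, where $\gamma=\log(32|\cT|)$.

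The \emph{profile} of a distribution is the vector indexed by $\cZ$ that gives the probability of rejecting each type. Let $\rho$ be the profile of $\pi$. By Step~1, the normalizing constant of $\pi$ is at least one. Hence
\begin{equation}\label{prof}
w(z)=1\quad\Longrightarrow\quad\rho(z)\leq|\cT|e^{-\gamma}=\tfrac1{32}.
\end{equation}
If the input moves by $t$, then $w$ and $h$ change by at most $t/\delta$, and the new distribution satisfies $\pi'\geq e^{-2\gamma t/\delta}\pi$. Thus $\rho$ is $(2\gamma/\delta)$-Lipschitz.

\medskip\noindent
\textbf{Step 3: A few committees.} Let $\rho_y$ be the profile of the uniform distribution on the members of a committee $y$. By Hoeffding's inequality, every profile is within $t$ of the profile of a committee of size $q(t)=\lceil\alpha/t^2\rceil$; this is the sampling argument of \cite{A94}. Let
\[
\cY=\cT^{q(1/32)},\qquad f_y=\|\rho-\rho_y\|,\qquad \tau=\frac1{16\,(1+\log(3|\cY|))}.
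\]
Then $\min_yf_y\leq\frac1{32}$ and $1/\tau=O(\alpha\beta)$. Replacing $\rho$ with the profile of a suitable committee of size $q(\tau)$ changes each $f_y$ by at most $\tau$. The cost vectors are therefore covered by $K=|\cT|^{q(\tau)}$ balls of radius $\tau$.

Lemma~\ref{iso} gives weights $\lambda_y$, of which at most $\ell=O(\alpha^3\beta^3)$ are nonzero. If $\lambda_y>0$, then $f_y\leq\frac1{32}+\frac1{16}$. By \eqref{prof}, such a committee has $\rho_y(z)\leq\frac18$ whenever $w(z)=1$. That is,
\begin{equation}\label{cover}
\lambda_y>0\ \text{ and }\ w(z)=1\quad\Longrightarrow\quad z\in\cZ_y .
\end{equation}

\medskip\noindent
\textbf{Step 4: The factors.} For each $y\in\cY$, take $T_1,\dots,T_p$ and $e$ from Lemma~\ref{agree}, where $p=O(\alpha^2)$. Define tables with values in $[0,1]^{pr}$ by
\[
u_y(a)=\big(e_c(a)\,u_{T_c}(a)\big)_{c=1}^p,\qquad
v_y(b)=\big(e_c(b)\,v_{T_c}(b)\big)_{c=1}^p .
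\]
A block is zero when $e_c=0$, and both tables are zero outside $\cZ_y$. For $a,b\in\cZ_y$, we have $u_y(a)^Tv_y(b)=u_T(a)^Tv_T(b)$ for a candidate $T$ that accepts both types.

Let $U_y,V_y$ be the interpolated factors. By \eqref{resid}, \eqref{sound} and \eqref{cover}, we have $\|AB-U_yV_y\|\leq d^2\eta+\epsilon$ whenever $\lambda_y>0$. Lemma~\ref{glue} yields $U$ and $V$ with the same error bound, and with
\[
k=\ell pr=O(\alpha^5\beta^3r)=O(d^{12}\Lambda^8).
\]
Their Lipschitz constant is at most $8\ell\max\big(2g/\delta,\ 4\gamma/(\tau\delta)\big)=(d/\epsilon)^{O(1)}$.
\end{proof}

\begin{remark}
In both theorems, the random choices are made once and do not depend on $m$, $n$ or the data. The maps are deterministic. For fixed $r$, $g$, $\epsilon$ and $\eta$, they are evaluated with $O(m+n)$ operations, although the tables have size $\exp(\mathrm{poly}(d,\Lambda))$. Permuting the rows of $A$ or the columns of $B$ only permutes the rows of $U$ or the columns of $V$. This does not conflict with the symmetry argument of \cite{G12}, because a symmetry of $AB$ need not fix the pair $(A,B)$.
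\end{remark}

\subsection{Uniqueness Through Preprocessing}\label{uniq}

We say that $\cM$ has a \emph{continuous real factorization of size $g$} if there are continuous maps $A:\cM\to\R^{m\times g}$ and $B:\cM\to\R^{g\times n}$ with $M=A(M)B(M)$. No sign or conditioning is required.

\begin{corollary}\label{cont}
Let $\cM$ be a set of matrices with entries in $[0,1]$ and nonnegative rank at most $r$, with a continuous real factorization of size $g$. There are continuous nonnegative maps $U(M)$ and $V(M)$ with $\|M-UV\|\leq\epsilon$ and inner dimension
\[
k=O\big((r+g)^{12}\log^8((r+g)/\epsilon)\big).
\]
In particular, $\cM$ has a well-posed model with $k$ factors and accuracy $\epsilon$.
\end{corollary}
\begin{proof}
Fix $M$. Let $C\subseteq\R^g$ be the sum of $\conv\{\pm B_{:j}\}$ and a ball, small enough that $|A_{i:}x|<2$ for all $i$ and all $x\in C$. By John's theorem \cite{B97}, there is an ellipsoid $E=\{x:x^TS^{-1}x\leq1\}$ with $C\subseteq E\subseteq\sqrt g\,C$. Thus
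\[
A_{i:}SA_{i:}^T<4g\quad\text{and}\quad B_{:j}^TS^{-1}B_{:j}<1\qquad\text{for all }i,j.
\]
These conditions are open in $M$ and convex in the positive definite matrix $S$. A partition of unity therefore gives a continuous $S(M)$ that satisfies them on all of $\cM$.

The matrices $AS^{1/2}/(2\sqrt g)$ and $S^{-1/2}B$ have entries in $[-1,1]$, and their product is $M/(2\sqrt g)$. This product has an exact NMF of size $r$ with entries in $[0,1]$: scale each nonzero column of $U_0$ to have largest entry one, and set the unused factors to zero. Apply Theorem~\ref{exact} with $\eta=0$ and accuracy $\epsilon/(2\sqrt g)$, and multiply $U$ by $2\sqrt g$.
\end{proof}

\begin{example}
Let $\cM$ consist of the matrices with entries in $[0,1]$ and $\rank(M)=\rank_+(M)=r$ whose first $g$ columns span $\col(M)$. Let $A(M)$ be formed by these columns, and let $B(M)=A(M)^+M$. The pseudoinverse is continuous because the rank is constant, so Corollary~\ref{cont} applies. For $g=r$, this covers all such matrices whose first $r$ columns are linearly independent, however many factorizations they have.
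\end{example}

\begin{corollary}\label{prep}
With the notation of Corollary~\ref{cont}, the preprocessed matrix
\[
\mathcal{P}(M)=\begin{pmatrix}UV&U\\V&I_k\end{pmatrix}
\]
depends continuously on $M$, its leading block is within $\epsilon$ of $M$, and it has a unique exact NMF of size $k$, up to permutation and scaling.
\end{corollary}
\begin{proof}
Clearly $\mathcal{P}(M)=\binom{U}{I_k}(V\ \ I_k)$. In any exact NMF $\binom{U_1}{U_2}(V_1\ \ V_2)$ of size $k$, the nonnegative matrices $U_2$ and $V_2$ are inverses of each other, hence monomial. After permuting and scaling, $U_2=V_2=I_k$, which forces $U_1=U$ and $V_1=V$.
\end{proof}

\section{Limits of Overparametrization}\label{limits}

In this section, we show that two features of the construction cannot be avoided, even when $g=r$. The number of factors is superlinear in $r$, and the features \eqref{interp} need not lie in the column space of the data.

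\subsection{Number of Factors}

\begin{theorem}\label{quad}
Let $r=3t$. There is a set of matrices with entries in $[0,1]$ and $\rank(M)=\rank_+(M)=r$, with a continuous real factorization of size $r$, on which every well-posed model of accuracy $\epsilon\leq1/(18t^4)$ has $k\geq t(t+1)/2>r^2/18$ factors.
\end{theorem}
\begin{proof}
For a unitary matrix $Z$ with columns $z_1,\dots,z_t\in\C^t$, let
\[
\phi_i=(z_i,\ \omega_3z_i,\ \omega_3^2z_i)\in\C^{3t},\qquad
M_i=\tfrac13\big(2\,\one\one^T+\re(\phi_i\phi_i^*)\big).
\]
Let $M(Z)$ be block diagonal with blocks $M_1,\dots,M_t$. Since $\one^T\phi_i=\phi_i^T\phi_i=0$, the vector $\one$ and the real and imaginary parts of $\phi_i$ are nonzero and orthogonal. With \eqref{three}, this gives $\rank(M)=\rank_+(M)=r$.

The projectors $z_iz_i^*$ are linear functions of $M-\frac23\,\mathrm{diag}(\one\one^T,\dots,\one\one^T)$. Hence, for fixed $c\in\C^t$, the vector with blocks $\re(\phi_iz_i^*c)$ is a continuous function of $M$, and it vanishes only for $c=0$. Let $c$ run through a real basis of $\C^t$, and add the $t$ indicator vectors of the blocks. We obtain a continuous basis of $\col(M)$, and thus a continuous real factorization of size $r$.

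Suppose that a well-posed model has $k<t(t+1)/2\leq t^2$ factors. Let $R_l^{(i)}$ be the $i$th diagonal block of the term $R_l$, and let $\zeta_{il}=\phi_i^*R_l^{(i)}\one$. We have $\phi_i^*M_i\phi_i=\frac32$ and $\epsilon\|\phi_i\|_1^2\leq9t\epsilon\leq\frac12$. By \eqref{rone}, $\sum_l|\zeta_{il}|\geq1$.

Call the term $l$ \emph{active} in block $i$ if $|\zeta_{il}|>\frac1{2k}$. Every block has an active term. If $l$ is active in block $i$, then $R_l^{(i)}$ has an entry larger than $1/(18kt^2)\geq\epsilon$. The entries of $R_l$ outside the diagonal blocks are at most $\epsilon$, and its 2-by-2 minors vanish. Therefore no term is active in two blocks.

Let $E_{is}(Z)$ be the $s$th elementary symmetric function of the $k$ numbers $\zeta_{il}\max(0,|\zeta_{il}|-\frac1{2k})$. It is continuous in $Z$. If each $z_j$ is multiplied by a unit complex number $\omega_j$, then $M$ is unchanged and $E_{is}$ is multiplied by $\bar\omega_i^{\,s}$. So $E_{is}$ is a section of $L_i^{\otimes s}$, where $L_i$ is the $i$th tautological line bundle on the manifold of complete flags in $\C^t$. The bundle $\bigoplus_{i}\bigoplus_{s=1}^{t-i}L_i^{\otimes s}$ has top Chern class
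\[
\prod_{i=1}^t(t-i)!\;c_1(L_i)^{t-i}.
\]
This class is nonzero, because $\prod_ic_1(L_i)^{t-i}$ generates the top integral cohomology group of the flag manifold \cite[Chapter~10]{F97}. Hence there is a $Z$ with $E_{is}(Z)=0$ for all $i$ and all $1\leq s\leq t-i$.

If block $i$ has exactly $s\geq1$ active terms, then $E_{is}\neq0$. At this $Z$, block $i$ thus has at least $t-i+1$ active terms. Summing over $i$ gives $k\geq t(t+1)/2$, a contradiction.
\end{proof}

\subsection{Features in the Column Space}

The columns of a preprocessed matrix $MQ$, as in \cite{G12}, lie in $\col(M)$. So do the features of any method that selects or combines data points, and the vertices of any polytope nested in $\col(M)$. Call a model \emph{restricted} if the columns of all its terms lie in $\col(M)$.

\begin{theorem}\label{span}
There is a constant $c>0$ such that the following holds for all large $r$. There is a set of matrices with entries in $[0,1]$, with $\rank(M)=\rank_+(M)=r$ and with a common row space, on which every restricted model with $k$ factors and accuracy $\epsilon\leq cr^{-1/3}$ has at least $\exp(cr^{1/3})/k$ solutions for some $M$.
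\end{theorem}

A common row space gives a continuous real factorization of size $r$. On this set, and at accuracy $cr^{-1/3}$, a well-posed model thus exists with $r^{O(1)}$ factors, while a restricted one needs $\exp(cr^{1/3})$.

\begin{proof}
\textbf{Step 1: Random simplices.} Let $D=r-1$, $\mu=(4D)^{-1/3}$ and $N=\lfloor\exp(D\mu^2/10)\rfloor$. Note that $D\mu^2=1/(4\mu)$. Take $2N$ independent, uniformly rotated, regular simplices inscribed in the unit sphere of $\R^D$. With probability tending to one,
\begin{enumerate}
\item[(a)] for every unit vector $a$, fewer than $D$ simplices have a vertex $v$ with $|a^Tv|\geq\mu$;
\item[(b)] vertices $v,v'$ of different simplices satisfy $|v^Tv'|\leq\mu$.
\end{enumerate}
Indeed, $\Pr[|a^Tv|\geq s]\leq2e^{-Ds^2/2}$ for a uniform unit vector $v$ \cite{B97}, and (b) follows by a union bound. For (a), take a $\mu/2$-net of the sphere with at most $(5/\mu)^D$ points. For a point $a$ of the net, a given simplex has a vertex with $|a^Tv|\geq\mu/2$ with probability at most $p=2(D+1)e^{-D\mu^2/8}$. So (a) fails with probability at most $(5/\mu)^D(2Np)^D$, which tends to zero.

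Let $v_{js}$, $0\leq s\leq D$, be the vertices of the first $N$ simplices. Let $x_1,\dots,x_N$ be one vertex from each of the others. Almost surely, these points span $\R^D$ affinely.

\medskip\noindent
\textbf{Step 2: The matrices.} For $f$ in the unit simplex of $\R^N$, let $\hat f=f/\|f\|$ and
\[
h_f(a)=D\mu\,\max_{j,s}\ \hat f_j\,|a^Tv_{js}| .
\]
Let $\mathcal{A}$ be a finite $\mu/2$-net of the sphere that is symmetric about the origin and contains every $x_i$. Define
\[
M(f)_{a,i}=\frac12\Big(1+\frac{a^Tx_i}{h_f(a)}\Big),\qquad a\in\mathcal{A},\quad1\leq i\leq N.
\]
These matrices depend continuously on $f$, have rank $r$, and share their row space. We have $\sum_sv_{js}=0$ and $\sum_sv_{js}v_{js}^T=\frac{D+1}{D}I$. Therefore
\[
M(f)_{a,i}=\frac1{2r}\sum_{s=0}^D\Big(1+\frac{D\mu\,a^Tv_{js}}{h_f(a)}\Big)\Big(1+\frac{x_i^Tv_{js}}{\mu}\Big).
\]
If $\hat f_j=1$, all these factors are nonnegative, so $\rank_+(M(f))=r$. The entries are at most one because rows $a$ and $-a$ sum to $\one^T$.

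\medskip\noindent
\textbf{Step 3: Every solution has a long term.} Let $\epsilon\leq\mu/4$. We will show that the solutions for some $M(f)$ contain at least $N/D$ distinct terms in total, unless $k>N/D$. In both cases the theorem follows, so assume $k\leq N/D$.

Since $\mathcal{A}$ is symmetric, a nonzero term of a restricted model has the form
\[
R_{a,i}=\beta_i\Big(1+\frac{a^Ty}{h_f(a)}\Big),\qquad\beta\geq0,\qquad|a^Ty|\leq h_f(a)\ \text{ for all }a\in\mathcal{A}.
\]
The vectors $\beta$ and $y$ are continuous functions of $f$ and of $R\neq0$. The function $h_f$ is at most $D\mu$ on the sphere, and is $D\mu$-Lipschitz in the Euclidean norm. For $y\neq0$, testing with a point of $\mathcal{A}$ nearest to $\hat y=y/\|y\|_2$ gives $\|y\|_2\leq2D\mu$ and
\begin{equation}\label{support}
h_f(\hat y)\ \geq\ (1-\tfrac\mu2)\|y\|_2-\tfrac12D\mu^2 .
\end{equation}
Call the term \emph{long} if $\|\beta\|\geq\theta=1/(16kD\mu)$ and $\|y\|_2\geq1/(2\mu)$.

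Fix a solution and a column $i$. By (b), $h_f(x_i)\leq D\mu^2=1/(4\mu)$. Adding and subtracting the accuracy conditions in rows $x_i$ and $-x_i$, we obtain
\[
\sum\beta_i\leq\tfrac12+\epsilon\leq\tfrac58,\qquad
\sum\beta_i\,x_i^Ty\geq\tfrac12-\epsilon h_f(x_i)\geq\tfrac7{16},
\]
where the sums run over the nonzero terms. Hence some term has $\beta_i(x_i^Ty-\frac12)\geq\frac1{8k}$, and therefore $\beta_i\geq\theta$ and $x_i^Ty\geq\frac12$. As $k\leq N/D$, one term does this for at least $D$ columns $i$. By (a), one of these columns has $x_i^T\hat y<\mu$. Thus $\|y\|_2>1/(2\mu)$, and the term is long.

\medskip\noindent
\textbf{Step 4: A covering argument.} For a long term, \eqref{support} gives $h_f(\hat y)\geq\frac3{8\mu}-\frac1{8\mu}=D\mu^2$. This means that, for some $j$,
\begin{equation}\label{assoc}
\hat f_j\,\max_s|\hat y^Tv_{js}|\ \geq\ \mu .
\end{equation}
Let $C_j$ be the set of $f$ for which some solution for $M(f)$ has a long term satisfying \eqref{assoc}. The sets $C_j$ are closed by Definition~\ref{model}(ii). They cover the simplex, and $C_j$ does not meet the facet $f_j=0$. By the Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM29}, closed sets with these properties have a common point $f$. By (a), one term satisfies \eqref{assoc} for fewer than $D$ indices $j$. The solutions for $M(f)$ thus contain at least $N/D$ distinct terms.
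\end{proof}

\section{Conclusion and Further Research}

We have studied the number of factors that makes NMF well posed when no identifiability assumption is available. For $r\geq3$, the worst-case answer has three regimes.
\begin{itemize}
\item Without a basis, exactly $\min(m,n)$ factors are needed.
\item With a basis, and with features in the column space, at least $\exp(\Omega(r^{1/3}))$ factors are needed.
\item With a basis, and with arbitrary nonnegative features, $\mathrm{poly}(r,\log(1/\epsilon))$ factors suffice, and $\Omega(r^2)$ are needed at inverse-polynomial accuracy.
\end{itemize}

The upper bounds are structural results rather than practical algorithms. Their exponents and their tables are large. The terms they produce are reproducible, but they are not claimed to be the terms of a hidden factorization of size $r$, which the data need not determine.

Three questions remain open. The first is the true exponent of $r$, which lies between 2 and 12. The second is whether the number of factors in Corollary~\ref{cont} can be bounded uniformly over $\epsilon>0$. The third is whether a simple regularizer, such as a fixed random penalty in the spirit of Lemma~\ref{iso}, gives standard NMF algorithms some of this stability.

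\begin{thebibliography}{99}\small

\bibitem{A94} I.~Alth\"ofer, On sparse approximations to randomized strategies and convex combinations, \emph{Linear Algebra Appl.}, 199 (1994).

\bibitem{AGKM12} S.~Arora, R.~Ge, R.~Kannan and A.~Moitra, Computing a nonnegative matrix factorization -- provably, \emph{STOC}, 2012.

\bibitem{B97} K.~Ball, An elementary introduction to modern convex geometry, in \emph{Flavors of Geometry}, Cambridge University Press, 1997.

\bibitem{BGS25} G.~Barbarino, N.~Gillis and S.~Saha, Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition, preprint, 2025.

\bibitem{CMY23} Z.~Chase, S.~Moran and A.~Yehudayoff, Stability and replicability in learning, \emph{FOCS}, 2023.

\bibitem{D83} A.~Dold, Simple proofs of some Borsuk--Ulam results, \emph{Contemp. Math.}, 19 (1983).

\bibitem{DS03} D.~Donoho and V.~Stodden, When does non-negative matrix factorization give a correct decomposition into parts?, \emph{NIPS}, 2003.

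\bibitem{DLS24} N.~Dym, H.~Lawrence and J.~W.~Siegel, Equivariant frames and the impossibility of continuous canonicalization, \emph{ICML}, 2024.

\bibitem{FHS18} X.~Fu, K.~Huang and N.~D.~Sidiropoulos, On identifiability of nonnegative matrix factorization, \emph{IEEE Signal Process. Lett.}, 25 (2018).

\bibitem{F97} W.~Fulton, \emph{Young Tableaux}, Cambridge University Press, 1997.

\bibitem{G12} N.~Gillis, Sparse and unique nonnegative matrix factorization through data preprocessing, \emph{J. Mach. Learn. Res.}, 13 (2012); arXiv:1204.2436.

\bibitem{H12} P.~Hrube\v{s}, On the nonnegative rank of distance matrices, \emph{Inform. Process. Lett.}, 112 (2012).

\bibitem{HSS14} K.~Huang, N.~D.~Sidiropoulos and A.~Swami, Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition, \emph{IEEE Trans. Signal Process.}, 62 (2014).

\bibitem{KW90} M.~Karchmer and A.~Wigderson, Monotone circuits for connectivity require super-logarithmic depth, \emph{SIAM J. Discrete Math.}, 3 (1990).

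\bibitem{K77} B.~S.~Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 41 (1977).

\bibitem{KKM29} B.~Knaster, C.~Kuratowski and S.~Mazurkiewicz, Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe, \emph{Fund. Math.}, 14 (1929).

\bibitem{KK21} R.~Krone and K.~Kubjas, Uniqueness of nonnegative matrix factorizations by rigidity theory, \emph{SIAM J. Matrix Anal. Appl.}, 42 (2021).

\bibitem{LC08} H.~Laurberg, M.~G.~Christensen, M.~D.~Plumbley, L.~K.~Hansen and S.~H.~Jensen, Theorems on positive data: on the uniqueness of NMF, \emph{Comput. Intell. Neurosci.}, 2008.

\bibitem{MT07} F.~McSherry and K.~Talwar, Mechanism design via differential privacy, \emph{FOCS}, 2007.

\bibitem{MPVX15} G.~L.~Miller, R.~Peng, A.~Vladu and S.~C.~Xu, Improved parallel algorithms for spanners and hopsets, \emph{SPAA}, 2015.

\bibitem{MSS03} D.~Mond, J.~Smith and D.~van Straten, Stochastic factorizations, sandwiched simplices and the topology of the space of explanations, \emph{Proc. R. Soc. A}, 459 (2003).

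\bibitem{R13} T.~Rothvo\ss, Some 0/1 polytopes need exponential size extended formulations, \emph{Math. Program.}, 142 (2013).

\bibitem{S16} Y.~Shitov, A universality theorem for nonnegative matrix factorizations, arXiv:1606.09068.

\bibitem{V84} L.~G.~Valiant, Short monotone formulae for the majority function, \emph{J. Algorithms}, 5 (1984).

\bibitem{VG26} O.~Vu Thanh and N.~Gillis, Maximum-volume nonnegative matrix factorization, arXiv:2602.04795.

\bibitem{Y91} M.~Yannakakis, Expressing combinatorial optimization problems by linear programs, \emph{J. Comput. System Sci.}, 43 (1991).

\end{thebibliography}

\end{document}
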